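# Classifying Critical Malfunction Budgets in Fault-Switching Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many malfunctions it takes to change the long-run performance of a cooperative team. In the fault-switching game of Mguni et al., a Switcher overrides one agent at a time, subject to a budget. We let the budget grow with the horizon $H$. Against a deterministic team, only constant and linear budgets can be critical. Against a randomising team, each game has finitely many critical budgets $H^{\alpha}$, every critical exponent is rational, and every rational in $(0,1)$ occurs. For example, a game with two agents and $q+1$ states has value $\exp(-n/H^{p/q})+o(1)$ under budget $n$, although $q$ malfunctions reduce every deterministic policy to zero. When three or more agents have separate budgets $H^{\alpha_1},\dots,H^{\alpha_N}$, the possible limit values on $(0,1)^N$ are exactly the nonincreasing step functions with rational polyhedral cells. For a shared budget we also expand the value with a polynomially small error, uniformly over all budgets.

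## 1 Introduction

A team that operates for a long time will suffer more than one malfunction. A fault-tolerance guarantee must therefore say how many malfunctions it covers, and the appropriate number depends on the length of the task.

Existing work measures this number by a count or by a frequency [12, 14, 16]. The MARTA framework of Mguni et al. [15] has two corresponding controls. Its Switcher, which decides when and where a malfunction occurs, either draws on a budget $n$ or pays a price $c$ per activation. That work leaves open which budgets matter at a given horizon and which price corresponds to a given budget.

One might expect that $o(H)$ malfunctions cannot affect an average over $H$ steps, unless a bounded number already causes permanent harm. We show that this is correct for deterministic teams and false for randomising ones. A team can protect a vulnerable recovery step by hiding its timing, at the cost of waiting. Balancing exposure against delay produces thresholds such as $\sqrt H$, which are invisible to both a count and a frequency. We determine all thresholds that can arise.

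**Contributions.**

1. We prove that the long-run value, as a function of the budget exponents, is constant on the cells of a rational hyperplane arrangement (Theorem 3.1).
2. We prove the converse: every nonincreasing function of this kind comes from a game with a randomising team. With deterministic teams, only constants occur (Theorem 3.2).
3. We convert budgets into prices. Away from the thresholds, a stationary policy optimised at the converted price is asymptotically optimal and needs no malfunction counter (Proposition 3.3).
4. For MARTA's shared budget, we expand the value uniformly in $n$, including at the thresholds, and realise every rational exponent with two agents (Theorems 4.1 and 4.2).

## 2 The Fault-Switching Framework

There are $N$ agents, a finite state set $\mathcal S$, a finite joint action set $\mathcal A=\prod_i\mathcal A_i$, a reward $R:\mathcal S\times\mathcal A\to[0,1]$ and a transition kernel $P$. The state and all past moves are public. Following [15], we merge the choice of the faulty action into the Switcher's move.

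At each step the team proposes $a\in\mathcal A$. The Switcher plays either $b=0$, which leaves $a$ unchanged, or $b=(i,f)$, which replaces agent $i$'s action by $f$. The executed action is $a\oplus b$.

**Pools.** The agents are partitioned into $d$ nonempty pools, each with its own budget. MARTA's shared budget is the case $d=1$, and individual budgets are the case $d=N$. We write $[b]$ for the pool charged by $b$, with $[0]=0$.

**Information patterns.** The value $\operatorname{val}M$ of a one-step payoff matrix $M(a,b)$ depends on who knows what.

| Pattern | $\operatorname{val}M$ | Meaning |
|---|---|---|
| I | $\max_a\min_b M(a,b)$ | The team is deterministic, or the Switcher sees its proposal |
| II | $\min_b\max_a M(a,b)$ | The team sees the malfunction before acting |
| III | $\max_{\pi\in\Delta(\mathcal A)}\min_b M(\pi,b)$ | Simultaneous moves, shared randomness |
| IV | $\max_{\pi\in\prod_i\Delta(\mathcal A_i)}\min_b M(\pi,b)$ | Simultaneous moves, independent randomness |

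The Bellman operator of [15] has the form II. With simultaneous moves, III and IV are the min–max and max–min values over product policies. We do not assume that any of these coincide, and we use no theorem of [15].

**Budgets and prices.** For $z_0,\dots,z_d\in\mathbb R^{\mathcal S}$, define
$$\mathcal B(z_0,\dots,z_d)(s)=\operatorname{val}\Big[R(s,a\oplus b)+\sum_{s'}P(s'\mid s,a\oplus b)\,z_{[b]}(s')\Big].$$
Let $\mathbf 1_k$ be the $k$th unit vector. Starting from $v_0=u_0=0$, the values with budgets $n\in\mathbb N^d$ and with prices $c\in\mathbb R_+^d$ satisfy
$$v_t(n)=\mathcal B\big(\gamma v_{t-1}(n),\gamma v_{t-1}(n-\mathbf 1_1),\dots,\gamma v_{t-1}(n-\mathbf 1_d)\big),$$
$$u_t=\mathcal B\big(\gamma u_{t-1},\gamma u_{t-1}+c_1,\dots,\gamma u_{t-1}+c_d\big).$$
In the first recursion, the columns of pool $k$ are deleted when $n_k=0$.

We treat two criteria with horizon $H$: the *discounted* criterion ($\gamma=1-1/H$, $t\to\infty$) and the *finite* criterion ($\gamma=1$, $t=H$). In both, let $V_H(n)=v(n)/H$, and let $U_H(\nu)=u/H$ at the prices $c_k=H/\nu_k$. These vectors lie in $[0,1]^{\mathcal S}$. Real budgets are rounded down, $H^\alpha$ means $(H^{\alpha_1},\dots,H^{\alpha_d})$, and norms and distances are taken in the supremum norm.

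## 3 Analysis of Malfunction Budgets

All results are proved in the Supplementary Material.

A *rational arrangement* is a finite set of affine hyperplanes with rational coefficients, called *walls*. Its *cells* are the components of $(0,\infty)^d$ with the walls removed. For $\alpha$ in a cell $\Gamma$, put $\eta(\alpha)=\min\{1,\operatorname{dist}(\alpha,\partial\Gamma)\}$.

**Theorem 3.1.** *Fix a game and a pattern. There are a rational arrangement, a vector $w_\Gamma$ for each cell $\Gamma$, and constants $C,\delta>0$ such that, under both criteria,*
$$\|V_H(H^\alpha)-w_\Gamma\|+\|U_H(H^\alpha)-w_\Gamma\|\le CH^{-\delta\eta(\alpha)}\qquad(\alpha\in\Gamma,\ H\ge2).$$

The *phase diagram* of a game with start state $s_0$ is the function
$$w(\alpha)=\lim_{H\to\infty}V_H(H^\alpha)(s_0),\qquad \alpha\in(0,1)^d,$$
defined off the walls. A *rational step function* is a $[0,1]$-valued function on the cube that is defined off a rational arrangement and constant on each cell. We identify two such functions if they agree off some rational arrangement.

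By Theorem 3.1, every phase diagram is a nonincreasing rational step function. Our main result says which of these occur.

**Theorem 3.2.**

*(a) Under patterns I and II, every phase diagram is constant.*

*(b) Under patterns III and IV, for any $N\ge3$ and any partition into pools, the phase diagrams are exactly the nonincreasing rational step functions. Two actions per agent suffice.*

*Proof sketch.* In (a), the priced game has pure stationary optimal strategies, and each pair of pure stationary strategies uses either $O(1)$ or $\Theta(H)$ discounted malfunctions. For (b), we build ladders of recovery steps with two kinds of rung. Moving up a rung guarded by pool $k$ adds $\alpha_k$, modulo one, to the exponent of the cost of recovery. The top of the ladder then tests one linear inequality in $\alpha$. A shortest-word argument shows that these tests separate all required pairs of points, and initial choices by the team, the Switcher and chance combine them. ∎

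The link between the two controls is an inequality with no game-dependent constants.

**Proposition 3.3.** *For every pattern, both criteria, $n\in\mathbb N^d$ and $\nu\in(0,\infty)^d$,*
$$U_H(\nu)-\sum_k\frac{n_k}{\nu_k}\ \le\ V_H(n)\ \le\ U_H(n_1+1,\dots,n_d+1).$$
*Consequently, let $\alpha$ lie in a cell and put $\eta=\eta(\alpha)$. Under discounting, a stationary policy that is optimal at the prices $c_k=H^{1-\alpha_k-\eta/2}$ is within $CH^{-\delta\eta}$ of optimal against the budget $H^\alpha$. Here $C,\delta>0$ depend only on the game and the pattern.*

Thus a budget $n$ corresponds to a price of about $H/n$. A price held fixed as $H$ grows corresponds to a linear budget, so it cannot probe the intermediate thresholds.

## 4 The Game with a Shared Budget

For $d=1$ we can also describe the value at the thresholds.

**Theorem 4.1.** *Fix a game with a shared budget, a pattern and a criterion. There are*

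- *rationals $0<\alpha_1<\dots<\alpha_r\le1$,*
- *a function $\Phi:\mathbb N\to[0,1]^{\mathcal S}$,*
- *continuous nondecreasing functions $D_j:[0,\infty)\to[0,1]^{\mathcal S}$ with $D_j(0)=0$,*

*and constants $C,\delta>0$ such that*
$$\sup_{n\in\mathbb N}\Big\|V_H(n)-\Phi(n)+\sum_{j=1}^rD_j\big(n/H^{\alpha_j}\big)\Big\|\le CH^{-\delta}.$$
*The exponents and the total losses $D_j(\infty)$ are the same for both criteria. Under patterns I and II, only the exponent $1$ is needed.*

Here $\Phi(n)$ is the long-run value with a fixed budget, and $D_j$ is the further damage available at the scale $H^{\alpha_j}$.

**Theorem 4.2.** *Let $0<p<q$ be coprime integers. There is a game with two agents, two actions each, $q+1$ states and deterministic transitions such that, under discounting and pattern III or IV,*
$$\sup_{n\in\mathbb N}\big|V_H(n)(s_0)-\exp(-n/H^{p/q})\big|\longrightarrow0 .$$
*Under pattern I, the same game has $V_H(q)(s_0)=0$ for every $H$.*

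A random first move between such games realises any finite set of rational exponents in $(0,1)$.

## 5 A Worked Example

The case $q=2$ is a machine that is *running*, *stalled* or *broken*. Agent 2 operates a brake, and agent 1 can attempt a restart. A running machine earns $1$ per step until the brake is applied, which stalls it. A restart succeeds if the brake is off and breaks the machine permanently if the brake is on.

**Deterministic teams.** Two malfunctions remove all reward. The first stalls the machine, and the second applies the brake at the predictable moment of the restart.

**Randomising teams.** Restarting with probability $x$ per step loses about $1/(xH)$ of the return per stall, and about $x$ per attempt to catch the restart. These losses balance at $x\approx H^{-1/2}$. Precisely, let $\epsilon>0$ solve $(H-1)\epsilon^2=1-\epsilon$. Lemma C.1, with $x_1=\epsilon_1=\epsilon_2=\epsilon$ and $h(2)=1/(1-\epsilon)$, gives
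$$\gamma^n(1-\epsilon)^n\le V_H(n)(\text{running})\le\gamma^n(1-\epsilon)^{n-1}.$$
At $H=10^4$, ten malfunctions leave more than $90\%$ of the return. By contrast, the normalised priced value tends to zero for every fixed price.

**Separate budgets.** Suppose there are three agents, and that stalling the machine and spoiling the restart are charged to different pools. By Lemma C.2, the wall is then $\alpha_1+\alpha_2=1$. The critical quantity is the product of the two budgets.

## 6 Related Work

**Budgeted adversaries.** Mannor, Mebel and Xu [14] bound the number of parameter deviations in an MDP and solve the resulting perfect-information game by adding the remaining budget to the state. Mguni et al. [15] use the same augmentation for agent malfunctions. Both treat a given budget and horizon.

**Resilience.** Neider, Weinert and Zimmermann [16] count the disturbances needed to defeat a controller in a graph game. Grover et al. [12] extend this to turn-based stochastic games with safety and reachability objectives, and describe a breaking point by a count and a frequency. For long-run reward, Theorem 3.2(a) shows that these two scales suffice in turn-based play. Theorem 3.2(b) identifies what they miss when moves are simultaneous.

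**Asymptotics of stochastic games.** Bewley and Kohlberg [4] introduced the semi-algebraic analysis of the value, which Neyman [17] and Bolte, Gaubert and Vigeral [6] extended. These results cover each fixed budget, whereas our augmented state space grows with $H$. Iterated limits in several discount factors are studied in [2], and independently randomising teams in [8, 19].

**Borrowed techniques.** The first step of Theorem 3.1 is the dominant-monomial argument behind logarithmic limit sets [1, 3]. Its second step uses Neyman's comparison of finite and discounted values [17]. Replacing a deadline by random phases is familiar from [9], and passing from implicit steps to a limiting evolution follows the idea of [7]. A rung of our ladder resembles the hide-or-run game [10], and chains of related games were used to force very small probabilities in [13]. Fractional powers in discounted values and strategies are classical [4]. To our knowledge, the fractional budget thresholds, their classification and the uniform expansion are new.

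## Conclusion

We classified the sublinear malfunction budgets at which long-run performance changes. Deterministic teams have no threshold between the constant and linear scales. Randomising teams can have any monotone rational polyhedral system of thresholds.

The results assume a public state, and their constants depend on the game. We have not described the value on the walls when $d\ge2$, or classified the case of exactly two agents with separate budgets.

## Broader Impact

This work is theoretical. It shows that tests at a few fixed fault counts and fault rates can miss the budget at which a system begins to fail.

---

# Supplementary Material

## A Notation & Preliminaries

The constants $C,\delta>0$ may change from line to line.

In all four patterns, $\operatorname{val}$ is semi-algebraic, is monotone and commutes with adding a constant. It is therefore nonexpansive. Deleting columns cannot lower it, and duplicating a column does not change it. By induction on $t$, $V_H$ is nonincreasing in $n$. For a monotone contraction $T$, a *subsolution* $z\le Tz$ lies below the fixed point, and a *supersolution* $z\ge Tz$ lies above it.

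For $H\le H'$ we have $HV_H\le H'V_{H'}\le HV_H+H'-H$. Under the finite criterion, this follows by applying $H$ steps of the recursion to $0\le v_{H'-H}\le H'-H$. Under discounting, the outer terms are a subsolution and a supersolution for $H'$, because $\gamma v\le\gamma'v$ and $\gamma'(v+H'-H)\le\gamma v+H'-H$ when $0\le v\le H$. Hence
$$\|V_H(n)-V_{H'}(n)\|\le1-H/H'.\tag{1}$$

We use the following standard facts [5, 11].

- **(S1)** Sets defined from semi-algebraic sets by first-order formulas are semi-algebraic.
- **(S2)** The graph of a real semi-algebraic function lies in the zero set of a nonzero polynomial.
- **(S3)** In a semi-algebraic family of continuous functions of one variable, the number of intervals of monotonicity is uniformly bounded.
- **(S4)** Near $+\infty$, a semi-algebraic function of one variable is monotone and bounded by a power of its argument.

## B Proofs of Proposition 3.3, Theorem 3.1 and Theorem 3.2(a)

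### Proof of Proposition 3.3

*Lower bound.* We show by induction on $t$ that $u_t\le v_t(m)+c\cdot m$ for all $m$. Delete the columns of exhausted pools from the priced matrix, which cannot lower its value. In the remaining columns, the induction hypothesis gives
$$\gamma u_{t-1}\le\gamma v_{t-1}(m)+c\cdot m,\qquad \gamma u_{t-1}+c_k\le\gamma v_{t-1}(m-\mathbf 1_k)+c\cdot m.$$
This proves the claim. Take $m=n$ and divide by $H$.

*Upper bound.* Put $c_k=H/(n_k+1)$. We show that $v_t(m)\le u_t+c\cdot(n-m)$ for $0\le m\le n$ and all $t$ within the horizon. In the matrix defining $v_t(m)$, restore each deleted column as a copy of column $0$. Compare this matrix entrywise with the priced matrix plus $c\cdot(n-m)$.

The induction hypothesis handles the original columns. A restored column of pool $k$ has $m_k=0$, and its entries are at most
$$H=c_k(n_k+1)\le c_k+c\cdot(n-m).$$
Since $R,u_{t-1}\ge0$, the comparison holds there too. Now take $m=n$.

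*The policy.* This part uses Theorem 3.1, whose proof needs only the two inequalities above. A policy optimal at prices $c$ guarantees that reward plus payments is at least $u$ against every Switcher. A Switcher with budget $n$ pays at most $c\cdot n$. Let $\alpha'_k=\alpha_k+\eta/2$. The stated policy therefore guarantees $U_H(H^{\alpha'})-dH^{-\eta/2}$. The point $\alpha'$ lies in the cell of $\alpha$ and has $\eta(\alpha')\ge\eta/2$, so Theorem 3.1 gives the claim. ∎

### Proof of Theorem 3.1

**Step 1: discounted prices.** Fix $s$, and let $f(H,\nu)=U_H(\nu)(s)$ under discounting. As a coordinate of the fixed point of a contraction with continuous semi-algebraic data, $f$ is continuous and semi-algebraic. Put $x=(\log H,\log\nu_1,\dots,\log\nu_d)$. By (S2),
$$\sum_{e\in E}\exp\langle e,x\rangle\,Q_e(f)=0\tag{2}$$
for a finite nonempty set $E\subset\mathbb N^{d+1}$ and nonzero univariate polynomials $Q_e$.

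Let $\Lambda$ consist of the coordinate forms and the forms $\langle e-e',\cdot\rangle$ with $e\ne e'$, collected over all states. Take as walls the nonempty sets $\{\alpha:\lambda(1,\alpha)=0\}$ with $\lambda\in\Lambda$. Fix a cell $\Gamma$, and choose the sign of each form so that $\lambda(1,\alpha)>0$ on $\Gamma$. For $K\ge1$, define
$$\Omega_K=\{(H,\nu):\lambda(x)\ge\log K\text{ for all }\lambda\in\Lambda\}.$$
These sets are nested, and they are connected because they are convex in $x$. The forms have integer coefficients, so $\lambda(1,\alpha)\ge\eta(\alpha)$ on $\Gamma$. Hence
$$(H,H^\alpha)\in\Omega_K\quad\text{for }K=H^{\eta(\alpha)}.\tag{3}$$
In particular, every $\Omega_K$ is nonempty.

On $\Omega_K$, one monomial of (2), with an index $e^*$ depending only on $\Gamma$, exceeds all others by a factor of at least $K$. Since $0\le f\le1$, we get $|Q_{e^*}(f)|\le C/K$. Thus $Q_{e^*}$ is nonconstant, and $f$ lies within $CK^{-1/\deg Q_{e^*}}$ of one of its complex roots.

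For large $K$, the discs around distinct roots are disjoint. By connectedness and nesting, the root is the same throughout $\Omega_K$ and for all large $K$. It is a limit of values of $f$, so it lies in $[0,1]$. Calling it $w_\Gamma(s)$, we obtain
$$\|U_H(\nu)-w_\Gamma\|\le CK^{-\delta}\quad\text{on }\Omega_K.\tag{4}$$

Let $M$ bound the sum of the absolute coefficients of each form, and put $L=K^{1/(2M)}$. Multiplying each of $H,\nu_1,\dots,\nu_d$ by a factor in $[1/L,L]$ maps $\Omega_K$ into $\Omega_{\sqrt K}$. We may assume $L\ge2$, since bounded $K$ is covered by enlarging $C$.

**Step 2: finite-horizon prices.** Fix $(H,\nu)\in\Omega_K$ with $H$ an integer, and fix $c_k=H/\nu_k$. The map $\Psi(z)=\mathcal B(z,z+c_1,\dots,z+c_d)$ is nonexpansive. Let $y_t$ be the discounted value $U_t(t\nu/H)$, which has the same prices. Then $ty_t=\Psi((t-1)y_t)$, while the undiscounted values satisfy $u_t=\Psi(u_{t-1})$. As in [17],
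$$\|u_t-ty_t\|\le\|u_{t-1}-(t-1)y_{t-1}\|+(t-1)\|y_t-y_{t-1}\|.$$
Put $t_0=\lceil H/L\rceil$. Since $\|u_{t_0}-t_0y_{t_0}\|\le t_0$, summing gives
$$\|u_H/H-y_H\|\le\frac1L+\frac1K+\sum_{t_0<t\le H}\|y_t-y_{t-1}\|.$$
For real $t\in[H/L,H]$, (4) puts $y_t$ within $CK^{-\delta/2}$ of $w_\Gamma$. By (S3), the number of monotone pieces of each coordinate of $y_t$ is bounded independently of $c$. The last sum is therefore at most $CK^{-\delta/2}$. So (4) also holds under the finite criterion, with new constants.

**Step 3: budgets.** Put $n=\lfloor\nu\rfloor$, so that $\nu_k\le n_k+1\le2\nu_k$. Proposition 3.3 gives
$$U_H(L\nu)-d/L\le V_H(n)\le U_H(n_1+1,\dots,n_d+1).$$
Both priced values are evaluated in $\Omega_{\sqrt K}$. Hence (4) holds for $V_H$ as well, and (3) completes the proof. ∎

### Proof of Theorem 3.2(a)

By Theorem 3.1, it suffices to treat the discounted priced game. Under I and II this game has perfect information. Both sides therefore have pure stationary optimal strategies, with the second mover conditioning on the first mover's action [18]. Thus
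$$U_H(H^\alpha)(s_0)=\max_\pi\min_g\Big[r_H(\pi,g)+\sum_kH^{-\alpha_k}\phi_{k,H}(\pi,g)\Big],$$
where $\pi$ and $g$ range over finite sets. Here $r_H\in[0,1]$ is the normalised return, and $\phi_{k,H}\in[0,H]$ is the expected discounted number of malfunctions in pool $k$.

By Cramer's rule, both quantities are rational functions of $H$. So $r_H$ converges, and $\phi_{k,H}$ is either bounded or asymptotic to a positive multiple of $H$. Each bracket therefore has a limit in $[0,\infty]$ that is the same for all $\alpha\in(0,1)^d$. ∎

## C Proofs of Theorem 3.2(b) and Theorem 4.2

In this section the criterion is discounted, which suffices for Theorem 3.2(b) by Theorem 3.1. The pattern is III or IV unless stated otherwise.

### Ladders

There are $N\ge2$ agents, each with actions $\{0,1\}$. Fix one representative in each pool. A *ladder* of length $q\ge2$ is specified by

- a word $k_1,\dots,k_q$ of pools;
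- integers $l_0=0,\ l_1=1,\ l_2,\dots,l_{q-1}$ with increments in $\{0,1\}$.

Its states are $0,\dots,q$. The start state is $q$, and state $0$ is absorbing. The *guard* of state $j\ge1$ is the representative of pool $k_j$.

At state $q$, if the guard executes $0$, the reward is $1$ and the state stays at $q$. Otherwise the state moves to $q-1$. All other rewards are zero.

At a *rung* $1\le j<q$, the team *climbs* if some agent other than the guard executes $1$. A climb leads to $j+1$ if the guard executes $0$, and to $\operatorname{jam}(j)$ otherwise. Without a climb, the next state is $\operatorname{wait}(j)$.

| Rung | Condition | $\operatorname{wait}(j)$ | $\operatorname{jam}(j)$ |
|---|---|---|---|
| firm | $l_j=l_{j-1}+1$ | $j$ | $j-1$ |
| slippery | $l_j=l_{j-1}$ | $j-1$ | $0$ |

Rung $1$ is always firm. For a function $h$ on the states, put
$$A_j(x)=(1-x)h(\operatorname{wait}(j))+x\,h(j+1),$$
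$$J_j(x)=(1-x)h(\operatorname{wait}(j))+x\,h(\operatorname{jam}(j)).$$
If $h$ is increasing, then $A_j$ is increasing, $J_j$ is decreasing, and $A_j(0)=J_j(0)$.

**Lemma C.1.** *Let $\mu_1,\dots,\mu_d>1$, let $\theta\in\{1,2\}$, and put $\epsilon_j=1-1/(\gamma\mu_{k_j})$. Suppose that $0=h(0)<1=h(1)<\dots<h(q)$ and $x_j\in(0,1/\theta)$ satisfy*
$$J_j(\theta x_j)=(1-\epsilon_j)h(j),\qquad A_j(x_j)=h(j)/\gamma\qquad(1\le j<q).\tag{5}$$

*(a) Suppose $h(q-1)\ge(1-\epsilon_q)h(q)$. If $\theta=2$ and $N\ge3$, or if $\theta=d=1$, then $V_H(n)(q)\ge\prod_k\mu_k^{-n_k}$.*

*(b) Suppose $h(q-1)\le(1-\epsilon_q)h(q)$ and $\theta=1$. Then $V_H(n)(q)\le h(q)/\min_k\mu_k^{n_k}$.*

*Proof.* (a) We show that
$$z(s,m)=H\,\frac{h(s)}{h(q)}\prod_k\mu_k^{-m_k}$$
is a subsolution. A malfunction in pool $k$ multiplies the continuation by $\mu_k$.

At rung $j$, let $\theta$ agents other than the guard play $1$ independently with probability $x_j$, and let everyone else play $0$. The probability of proposing a climb lies in $[x_j,\theta x_j]$. After dividing by $z(j,m)/h(j)$, the Switcher's options give the team the following.

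- No malfunction gives at least $\gamma A_j(x_j)=h(j)$.
- Overriding the guard gives at least $\gamma\mu_{k_j}J_j(\theta x_j)=h(j)$.
- If $\theta=2$, overriding another agent leaves a climb probability of at least $x_j$, with the guard playing $0$. This gives at least $\gamma A_j(x_j)=h(j)$.
- If $\theta=d=1$, overriding another agent gives at least $\gamma\mu_1A_j(0)=\gamma\mu_1J_j(0)\ge h(j)$.

At state $q$, the guard plays $0$. If it executes $0$, the payoff is at least $1+\gamma z(q,m)\ge z(q,m)$, because $z\le H$. If it is forced to play $1$, the hypothesis gives $\gamma\mu_{k_q}h(q-1)\ge h(q)$. State $0$ is trivial. Hence $v\ge z$.

(b) For $0\le m\le n$, put
$$z(s,m)=H\,h(s)\,\frac{\prod_k\mu_k^{\,n_k-m_k}}{\min_k\mu_k^{n_k}}.$$
We prove $v_t\le z$ by induction on $t$. If some $m_k=0$, then $z(s,m)\ge Hh(s)\ge v_t(m)(s)$ directly.

Otherwise every agent can be overridden. At rung $j$, take any distribution of proposals, and let $x$ be its climb probability. Normalise as in (a).

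- If $x\le x_j$, no malfunction holds the team to $\gamma A_j(x)\le h(j)$.
- If $x\ge x_j$, forcing the guard to play $1$ holds it to $\gamma\mu_{k_j}J_j(x)\le h(j)$.

At state $q$, forcing the guard to play $1$ gives $\gamma\mu_{k_q}h(q-1)\le h(q)$. This completes the induction. Take $m=n$. ∎

Put $\sigma_0=0$ and $\sigma_j=\alpha_{k_1}+\dots+\alpha_{k_j}$. We say that $\alpha\in(0,1)^d$ *fits* the ladder if $l_j-1<\sigma_j<l_j$ for $1\le j<q$.

**Lemma C.2.** *Let $\alpha$ fit the ladder. Fix $\tau>0$ and $\theta\in\{1,2\}$, and put $\mu_k=1+\tau H^{-\alpha_k}$. For large $H$, system (5) has a solution as required in Lemma C.1, with $h(q)\to1$ and*
$$\frac{h(q)-h(q-1)}{\epsilon_q\,h(q)}\sim\theta^{q-1}\tau^{-q}H^{\sigma_q-l_{q-1}}.\tag{6}$$
*If $N\ge3$, then $V_H(H^\alpha)(q)$ tends to $1$ when $\sigma_q<l_{q-1}$, and to $0$ when $\sigma_q>l_{q-1}$.*

*Proof.* Since every $\alpha_k<1$, we have $\epsilon_j\sim\tau H^{-\alpha_{k_j}}$. Solve (5) upwards, using the first equation to define $x_j$ and the second to define $h(j+1)$. Write $\Delta_j=h(j+1)-h(j)$. We prove by induction that
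$$\Delta_j\sim(\theta/\tau)^jH^{\sigma_j-l_j},\tag{7}$$
and that $x_j$ is eventually positive and tends to zero for $j\ge1$.

For $j=0$, (7) reads $\Delta_0=1$. For $j\ge1$, the exponent in (7) lies in $(-1,0)$. The induction hypothesis at rung $j$ therefore gives $h(i)\to1$ for $1\le i\le j$.

At a firm rung, (5) reads
$$\theta x_j=\frac{\epsilon_jh(j)}{\Delta_{j-1}},\qquad x_j\Delta_j=\frac{h(j)}{H-1}.$$
So $x_j$ has order $H^{l_j-1-\sigma_j}\to0$, and $\Delta_j\sim\theta\Delta_{j-1}/(H\epsilon_j)$. This is (7).

At a slippery rung, $j\ge2$ and (5) reads
$$\theta x_j=\frac{\epsilon_jh(j)-\Delta_{j-1}}{h(j-1)},\qquad x_j(\Delta_j+\Delta_{j-1})=\Delta_{j-1}+\frac{h(j)}{H-1}.$$
Here $\Delta_{j-1}/\epsilon_j$ has order $H^{\sigma_j-l_j}\to0$, so $\theta x_j\sim\epsilon_j$. Also $H\Delta_{j-1}\to\infty$, so $\Delta_j\sim\theta\Delta_{j-1}/\epsilon_j$. This is again (7), and (6) follows.

Lemma C.1(a) requires the left side of (6) to be at most $1$, and Lemma C.1(b) requires it to be at least $1$. For $n=\lfloor H^\alpha\rfloor$ we have $\mu_k^{n_k}\to e^\tau$.

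If $\sigma_q<l_{q-1}$, part (a) with $\theta=2$ gives $\liminf V_H(n)(q)\ge e^{-d\tau}$. Let $\tau\to0$. If $\sigma_q>l_{q-1}$, part (b) with $\theta=1$ gives $\limsup V_H(n)(q)\le e^{-\tau}$. Let $\tau\to\infty$. ∎

### Proof of Theorem 4.2

Take $N=2$, $d=1$, $\alpha=p/q$ and $l_j=\lceil j\alpha\rceil$. By coprimality, $\alpha$ fits the ladder, and $\sigma_q=p=l_{q-1}$. With $\theta=1$, the left side of (6) tends to $\tau^{-q}$.

Fix $0<\tau<1<\tau'$. For large $H$, Lemma C.1 gives, simultaneously for all $n$,
$$(1+\tau'H^{-\alpha})^{-n}\le V_H(n)(q)\le(1+o(1))(1+\tau H^{-\alpha})^{-n}.$$
Since $\sup_{\rho\ge0}|e^{-\tau\rho}-e^{-\rho}|\to0$ as $\tau\to1$, the first claim follows.

Under pattern I, the Switcher forces the guard to play $1$ at the first step and at every proposed climb. No reward is earned, the state never rises, and each malfunction lowers it. At most $q$ malfunctions are used. ∎

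### Proof of Theorem 3.2(b)

Necessity follows from Theorem 3.1 and the monotonicity of $V_H$. For sufficiency, let $w$ be a nonincreasing rational step function.

**Step 1: closure properties.** Given two games, add a start state with reward zero that leads to one of their start states. Off the walls, spending one malfunction does not change either limit, by monotonicity and Theorem 3.1. The choice of game can be made in three ways.

- If chance chooses, we obtain any convex combination of the two phase diagrams.
- If agent 1's executed action chooses, we obtain their minimum, since the Switcher can force either game.
- If the majority of three executed actions chooses, we obtain their maximum, since one malfunction cannot overturn a unanimous proposal.

The constants $0$ and $1$ are phase diagrams. The function $w$ is a convex combination of these constants and the indicators of its nontrivial superlevel sets. It therefore suffices to realise the indicator of one such set $D$.

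**Step 2: separating inequalities.** Let $\Gamma\subset D$ and $\Gamma'\not\subset D$ be cells of $w$ within the cube. Since $w$ is nonincreasing, the open convex sets $\Gamma-\mathbb R_+^d$ and $\Gamma'$ are disjoint. Hence there are $\xi\ge0$ with $\sum_k\xi_k=1$ and a number $r$ such that $\xi\cdot\alpha\le r$ on $\overline\Gamma$ and $\xi\cdot\alpha'\ge r$ on $\overline{\Gamma'}$.

These conditions need only be imposed at the vertices, which are rational. They form a feasible rational linear system in $(\xi,r)$, so they have a rational solution. Clearing denominators and using openness, we obtain $\xi\in\mathbb N^d\setminus\{0\}$ and $r\in\mathbb Z$ with
$$\xi\cdot\alpha<r<\xi\cdot\alpha'\qquad(\alpha\in\Gamma,\ \alpha'\in\Gamma').\tag{8}$$

Let $q_0$ be the largest $\sum_k\xi_k$ used over all such pairs of cells. Let $\mathcal L$ be the finite set of ladders of length at most $q_0$, and let $f_L$ be the phase diagram of $L\in\mathcal L$.

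Call $\alpha$ *generic* if it avoids the walls of $w$ and of every $f_L$, and if $\xi\cdot\alpha\notin\mathbb Z$ for all $\xi\in\mathbb N^d$ with $1\le\sum_k\xi_k\le q_0$. This excludes finitely many rational hyperplanes from the cube.

**Step 3: separating ladders.** We claim that for generic $\alpha\in D$ and $\alpha'\notin D$, some $L\in\mathcal L$ has $f_L(\alpha)=1$ and $f_L(\alpha')=0$.

Write $\sigma_j$ and $\sigma'_j$ for the partial sums of $\alpha$ and $\alpha'$ along a word. Choose a *shortest* word $k_1,\dots,k_q$ such that $\sigma_q<r<\sigma'_q$ for some integer $r$. By (8), such a word exists and $q\le q_0$. Also $q\ge2$, since both points lie in the open cube.

Let $1\le j<q$. If $\lceil\sigma_j\rceil<\lceil\sigma'_j\rceil$, then the prefix of length $j$ is a shorter such word. If $\lceil\sigma_j\rceil>\lceil\sigma'_j\rceil$, choose an integer $r'$ with $\sigma'_j<r'<\sigma_j$. Then
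$$\sigma_q-\sigma_j<r-r'<\sigma'_q-\sigma'_j,$$
so the suffix after position $j$ is a shorter such word. The two ceilings are therefore equal.

Let $l_j$ be their common value. This defines a ladder that both points fit. Moreover,
$$l_{q-1}-1<\sigma_q<r<\sigma'_q<l_{q-1}+1,$$
so $r=l_{q-1}$. Lemma C.2 now proves the claim.

**Step 4: assembly.** For generic $\alpha\in D$, let $\mathcal L(\alpha)=\{L\in\mathcal L:f_L(\alpha)=1\}$. These sets are nonempty, and only finitely many of them occur. By Step 3, the function
$$\max_{\alpha\in D\text{ generic}}\ \min_{L\in\mathcal L(\alpha)}f_L$$
equals $1$ at generic points of $D$ and $0$ at all other generic points. By Step 1 it is a phase diagram. ∎

## D Proof of Theorem 4.1

Here $d=1$. We approximate the clock and the budget by a small number of random phases. A time phase ends with probability $\beta$ at each step, and a budget phase ends with probability $p$ at each malfunction.

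For $\beta,p\in(0,1]$, define $W=W_{\beta,p}$ by $W(0,j)=0$ and, for $i\ge1$,
$$W(i,j)=\mathcal B\big(\overline W(i,j),\ (1-p)\overline W(i,j)+p\overline W(i,j-1)\big),\tag{9}$$
where $\overline W(i,j)=(1-\beta)W(i,j)+\beta W(i-1,j)$. The malfunction columns are deleted when $j=0$.

Equation (9) is a contraction in $W(i,j)$, so the system has a unique solution. It satisfies $0\le W(i,j)\le i/\beta$ and is the increasing limit of value iteration from zero. The discounted value is $HV_H(n)=W_{1/H,1}(1,n)$, and the finite value is $HV_H(n)=W_{1,1}(H,n)$.

**Lemma D.1.** *Let $Y_i$ be a sum of $i$ independent geometric variables on $\{1,2,\dots\}$ with parameter $\beta$. Let $Z_j$ be a sum of $j$ such variables with parameter $p$. If $i/\beta\le H$, then*
$$-H\Pr(Z_j<n)\le W_{\beta,1}(i,n)-W_{\beta,p}(i,j)\le H\Pr(Z_j>n),$$
$$\|W_{\beta,p}(i,j)-W_{1,p}(t,j)\|\le\mathbb E|Y_i-t|.$$

*Proof.* We prove the first line along the two value iterations. If $j=0$ or $n=0$, each inequality holds for one of two reasons: its probability equals $1$, or the fault-free iterate dominates the other iterate.

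For $j,n\ge1$, each of the two probabilities satisfies
$$\phi(j,n)=(1-p)\phi(j,n-1)+p\,\phi(j-1,n-1).$$
In column $0$, use the induction hypothesis at $(j,n)$. In the other columns, average the hypotheses at $(j,n-1)$ and $(j-1,n-1)$ with weights $1-p$ and $p$.

For the second line, induct on $t$. The cases $i=0$ and $t=0$ follow from the bounds on $W$. Otherwise $\psi(i,t)=\mathbb E|Y_i-t|$ satisfies
$$\psi(i,t)=(1-\beta)\psi(i,t-1)+\beta\psi(i-1,t-1).$$
The induction hypothesis gives $\|\overline W_{\beta,p}(i,j)-W_{1,p}(t-1,j)\|\le\psi(i,t)$ for every $j$. Now apply the nonexpansiveness of $\mathcal B$. ∎

Let $k$ be a large integer and put $\varepsilon=k^{-1/3}$. Let $\ell=1$ for the discounted criterion and $\ell=k$ for the finite one. For $H\ge k$, define
$$G_H(p,j)=W_{\ell/H,\,p}(\ell,j)/H.$$
A sum of $k$ independent identically distributed geometric variables with total mean $\nu$ has variance at most $\nu^2/k$. Lemma D.1 and Chebyshev's inequality therefore give
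$$\|G_H(1,n)-V_H(n)\|\le\varepsilon,\tag{10}$$
$$V_H((1+\varepsilon)\nu)-2\varepsilon\le G_H(k/\nu,k)\le V_H((1-\varepsilon)\nu)+2\varepsilon\qquad(\nu\ge k).\tag{11}$$

**Lemma D.2.** *Fix a rational $\alpha\ge0$. Let $\Theta_k=[1,2k^2]$ if $\alpha>0$, and $\Theta_k=\{1\}$ if $\alpha=0$. There is $M\ge1$ such that, for large $k$, all $H,H'\ge k^M$, all $\vartheta\in\Theta_k$ and all $j\le k$, we have $\vartheta H^{-\alpha}\le1$ and*
$$\|G_H(\vartheta H^{-\alpha},j)-G_{H'}(\vartheta H'^{-\alpha},j)\|\le2/k.$$

*Proof.* Take $\beta=\ell/H$ and $p=\vartheta H^{-\alpha}$. Solving (9) expresses $W(i,j)/H$ as a function $F_H(\vartheta,\zeta)$ of
$$\zeta=\big(W(i-1,j),\,W(i,j-1),\,W(i-1,j-1)\big)/H\in[0,1]^{3|\mathcal S|}.$$
The same reasoning applies to the simpler map for $j=0$.

By (S1), $F$ is jointly semi-algebraic in $(H,k,\vartheta,\zeta)$, with $k$ treated as real. It takes values in $[0,2]^{\mathcal S}$, because $0$ is a subsolution of (9) and $H+1/\beta$ is a supersolution. It is monotone and commutes with constants in $\zeta$, so it is nonexpansive in $\zeta$.

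Replacing $p$ by $p'$ moves the second argument in (9) by at most $2H|p-p'|$. Raising $W(i,j)$ by a constant $\kappa\ge0$ raises the first argument by at most $\kappa$ and the second by at most $(1-p')\kappa$. With $\kappa=2H|p-p'|/p'$, the vector $W(i,j)+\kappa$ is thus a supersolution for $p'$. Likewise, $W(i,j)-\kappa$ is a subsolution. Hence
$$\|F_H(\vartheta,\zeta)-F_H(\vartheta',\zeta)\|\le2|\vartheta-\vartheta'|/\vartheta'.$$

For fixed $k$, (S4) shows that $F_H$ converges pointwise as $H\to\infty$. By the two Lipschitz bounds, the convergence is uniform on $\Theta_k\times[0,1]^{3|\mathcal S|}$.

Let $H_0(k)$ be the infimum of the thresholds beyond which $\beta,p\le1$ and $\sup\|F_H-F_{H'}\|\le k^{-2}$. It is finite, and it is semi-algebraic in $k$ by (S1). By (S4), $H_0(k)<k^M$ for some $M$ and all large $k$. Nonexpansiveness and induction on $i+j$ then bound the difference of the normalised values by $(i+j)k^{-2}\le2/k$. ∎

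**Step 1: the constant scale.** Take $\alpha=0$ in Lemma D.2 and use (10). For $n\le k$ and $H,H'\ge k^M$, we get $\|V_H(n)-V_{H'}(n)\|\le3\varepsilon$. Hence $\Phi(n)=\lim_HV_H(n)$ exists, and
$$\|V_H(n)-\Phi(n)\|\le3\varepsilon\qquad(n\le k,\ H\ge k^M).\tag{12}$$

**Step 2: positive scales.** Fix a rational $\alpha>0$. Let $\rho\in[1/k,k]$ and $H,H''\ge k^M$. Put
$$\vartheta=\frac{k(1+\varepsilon)}{\rho}\in\Theta_k,\qquad H'=\Big\lceil\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{1/\alpha}H''\Big\rceil.$$
Apply in turn (11), Lemma D.2, (11) with monotonicity in the budget, and (1):
$$\begin{aligned}V_H(\rho H^\alpha)&\le G_H(\vartheta H^{-\alpha},k)+2\varepsilon\\&\le G_{H'}(\vartheta H'^{-\alpha},k)+3\varepsilon\\&\le V_{H'}(\rho H''^{\alpha})+5\varepsilon\\&\le V_{H''}(\rho H''^{\alpha})+C\varepsilon.\end{aligned}$$
The roles of $H$ and $H''$ can be exchanged. So $\Phi_\alpha(\rho)=\lim_HV_H(\rho H^\alpha)$ exists for every $\rho>0$, and
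$$\|V_H(\rho H^\alpha)-\Phi_\alpha(\rho)\|\le C\varepsilon\qquad(1/k\le\rho\le k,\ H\ge k^M).\tag{13}$$
For $\rho<\rho'$, apply monotonicity and (1) to the horizons $H$ and $\lceil(\rho'/\rho)^{1/\alpha}H\rceil$. In the limit,
$$0\le\Phi_\alpha(\rho)-\Phi_\alpha(\rho')\le1-(\rho/\rho')^{1/\alpha}.$$
Thus $\Phi_\alpha$ is continuous and nonincreasing.

**Step 3: joining the scales.** Let $\alpha_1<\dots<\alpha_r$ be the positive walls from Theorem 3.1. Put $\alpha_0=0$ and $\alpha_{r+1}=\infty$, and let $w_j$ be the limit on $(\alpha_j,\alpha_{j+1})$. For $1<K\le H$, that theorem gives
$$\|V_H(\nu)-w_j\|\le CK^{-\delta}\qquad\big(KH^{\alpha_j}\le\nu\le H^{\alpha_{j+1}}/K\big).\tag{14}$$
Define $D_j=w_{j-1}-\Phi_{\alpha_j}$ on $(0,\infty)$, and $D_j(0)=0$. Letting $H\to\infty$ in (14) yields, for $n\ge1$ and $\rho>0$,
$$\|\Phi(n)-w_0\|\le Cn^{-\delta},\quad\|D_j(\rho)\|\le C\rho^{\delta},\quad\|D_j(\rho)-(w_{j-1}-w_j)\|\le C\rho^{-\delta}.\tag{15}$$

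Take $k=\lfloor H^{1/M}\rfloor$. Choose $M$ large enough for (12) and (13) to hold at every wall, and for the windows
$$I_0=[0,k],\qquad I_j=[H^{\alpha_j}/k,\ kH^{\alpha_j}]$$
to be disjoint. By (15), up to an error $Ck^{-\delta}$, the expression $\Phi(n)-\sum_jD_j(n/H^{\alpha_j})$ telescopes to

- $\Phi(n)$ on $I_0$;
- $\Phi_{\alpha_j}(n/H^{\alpha_j})$ on $I_j$, for $j\ge1$;
- $w_j$ in the gap after $I_j$, for $j\ge0$.

In these three cases, (12), (13) and (14) respectively show that $V_H(n)$ has the same value up to a negative power of $H$. This proves the uniform expansion.

The walls and the total losses $D_j(\infty)=w_{j-1}-w_j$ do not depend on the criterion, by Theorem 3.1. Changing the price from $c$ to $c'$ changes $U_H$ by at most $|c-c'|$. Since the price $H^{1-\alpha}$ tends to zero for every $\alpha>1$, all these exponents have the same limit. Hence $D_j=0$ whenever $\alpha_j>1$, and those terms can be dropped. Under patterns I and II, Theorem 3.2(a) likewise gives $D_j=0$ whenever $\alpha_j<1$. ∎
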